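# Outcome-Based RL Provably Teaches Transformers to Start Over, and Then Simple Examples Are Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Ran-Milo, Alexander, Mendel and Cohen showed that outcome-based Reinforcement Learning (RL) teaches a single-layer Transformer to traverse chains of length $n$, provided that the data contains simple examples. We show that one redundant token in the prompt reverses this conclusion. The token repeats the starting vertex, which lets the Transformer start over. With the same architecture, reward and gradient flow, a model that almost never restarts learns to do so at a constant rate. It masters the simple examples, but stays at chance on hard ones for time $e^{\Omega(n)}$. We then determine how much data of intermediate difficulty is needed when the base model already restarts at a constant rate. For fixed $m$, the best curriculum with $m$ difficulty levels takes time $\exp(n^{1/(m+1)+o(1)})$. For polynomial time, $(1+o(1))\log n/\log\log n$ levels are necessary and sufficient.

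## 1 Introduction

RL on final answers can teach a Transformer to reason step by step, and its success depends on the difficulty of the training problems. Ran-Milo et al. [1] give a theory of this dependence for the task of finding the end of a chain in a graph. Hard examples alone require exponential time. Adding examples with a constant number of steps leads, in polynomial time, to an efficient traversal that applies at every length.

In that theory a single easy level suffices. Yet the language models in [1, Section 6.2] fail to generalize from very simple examples alone, and the authors ask which training distributions are minimally sufficient.

We show that their positive theorem depends on the model being unable to return to the question. We add one token that makes such a *restart* possible. The token carries no new information, and efficient traversal remains representable. Nevertheless, the learning time on the distributions of [1] changes from polynomial to exponential (Theorem 1).

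The cause is a cancellation. A restarting model fails on a simple example only if it leaves the correct path and then reaches the wrong terminal before restarting. More reliable forward steps make the first event rarer, and make the second more likely by essentially the same factor. Simple examples therefore stop rewarding reliable steps and keep rewarding restarts.

We next give nearly matching lower and upper bounds in terms of the gaps between difficulty levels (Theorems 2 and 3). The lower bound covers every schedule, including one designed with full knowledge of the dynamics. Together the bounds determine, to leading order, how many difficulty levels polynomial-time learning needs (Corollary 1). The closest later work [2] finds that large gaps cause plateaus, within polynomial-time convergence guarantees. Here the cost is exponential in the gap.

### 1.1 Paper Organization

Sections 2 and 3 define the model and the task. Section 4 describes two ways of obtaining high reward, and Section 5 determines what gradient flow does. Sections 6 and 7 give limitations and conclusions. Appendix A covers related work, and Appendices B–G contain the proofs.

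## 2 Preliminaries

### 2.1 Notation

Throughout, $n$ is sufficiently large. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the constant $B\ge1$ of Assumption 2, except in Theorem 1 and Proposition 2, where they may also depend on the constants fixed there. We write $x\asymp y$ for $cy\le x\le Cy$.

### 2.2 Transformer Architecture

We use the model of [1, Section 5.2]. Tokens are vertices $v\in[2n]$ and edges $(u,w)\in[2n]^2$. Given a prefix $s_1,\dots,s_T$, a single linear attention layer assigns to a vertex $y$ the logit
$$\sum_{j\le T}A_{s_T,s_j}V_{s_j,y}.$$
The value matrix is fixed: $V_{(u,w),y}=\mathbf 1\{y\in\{u,w\}\}$, and vertex tokens have value zero.

### 2.3 Autoregressive Generation

The next token is sampled from the softmax of these logits over all vertices other than $s_T$. Generation stops at a terminal vertex. The reward is $1$ if that vertex is correct and $0$ otherwise.

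## 3 The Task: Chain Identification with a Marked Start

The $2n$ vertices are arranged uniformly at random into two directed chains of $n$ vertices each. The last vertex of each chain is *terminal*. Given a starting vertex $v_*$, the goal is to output the terminal of its chain. The prompt lists the edges of both chains, then **the loop $(v_*,v_*)$**, then $v_*$. The loop is the only change from the task of [1].

### 3.1 Data Distribution and Reward

The *depth* of a vertex is its distance to its terminal, and the depth of an example is that of $v_*$. A training distribution $Q$ is a distribution over depths $k\in[n-1]$. We write the expected reward at depth $k$ as
$$\mathcal R_k=1-\frac1{2(1+\Omega_k)}.$$
Thus $\Omega_k\approx0$ means chance performance, and large $\Omega_k$ means success.

### 3.2 Step Types

Suppose $A$ is invariant under relabeling the vertices. For $u\ne w$, the entry $A_{v,(u,w)}$ equals $\alpha$ if $v=u$, $\beta$ if $v=w$, and $\gamma$ otherwise. For $v\ne u$, write $A_{v,(u,u)}=\rho$. No other entries affect generation. Put $\theta=(\alpha,\beta,\gamma,\rho)$ and
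$$\varphi=e^{\alpha-\gamma},\qquad \psi=e^{\beta-\gamma},\qquad \mu=e^{-\gamma},\qquad W=e^\rho .$$
Subtracting $2\gamma$ from all logits shows that a rollout is a Markov chain. It moves from $v$ to $y\neq v$ with probability proportional to
$$b(y)\,\varphi^{\mathbf 1\{y=\mathrm{succ}(v)\}}\,\psi^{\mathbf 1\{y=\mathrm{pred}(v)\}},\qquad b(y)=\mu^{\mathbf 1\{y\text{ is first or last in its chain}\}}\,W^{\mathbf 1\{y=v_*\}}. \tag{1}$$
A step to $\mathrm{succ}(v)$ is *forward*. A non-forward step to $v_*$ is a *restart*. A rollout with only forward steps is a *chain traversal*. Deleting the loop amounts to freezing $W=1$.

## 4 Solutions to the Task

Define
$$z=\frac{2n+W}{\varphi},\qquad \bar z=\max\{z,1/n\}.$$
Up to constants, $z$ is the odds against a forward step at a typical vertex. Let $z_{\max}=11+3e^{2B}$, let $W_*$ be a large constant, and set
$$\mathcal U=\{\theta:\ |\gamma|\le B+1,\ \ \beta\le\gamma,\ \ z\le z_{\max},\ \ W\ge W_*\}.$$

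**Proposition 1.** *For all $\theta\in\mathcal U$ and $k\in[n-1]$,*
$$c\,\frac{1+W\bar z}{kz}\,e^{-Ckz}\ \le\ \Omega_k\ \le\ C\,\frac{1+W\bar z}{kz}\,e^{-ckz}.$$

*Proof sketch (full proof in Appendix B).* The weights in (1) form a rank-one matrix plus a tridiagonal one. This gives an exact formula for the reward, which we approximate uniformly in $k$. ∎

Depth $k$ can therefore be solved in two ways. The model can make $kz$ small, which is chain traversal. It can also keep $z$ constant and make the restart weight $W$ exponentially large in $k$.

## 5 Dynamical Analysis

### 5.1 Data Distribution

A *curriculum* is a training distribution that varies piecewise continuously with time.

**Definition 1** (Gap). A curriculum has a *gap* $(s,K)$, where $1\le s<K\le n-1$, if it never uses a depth strictly between $s$ and $K$. The *ratio* of the gap is $K/s$.

**Definition 2** (Balance). A distribution $Q$ is *$\Delta$-balanced* if $Q([1,\Delta])\ge1/n$ and, for every real $y\in[1,(n-1)/\Delta]$,
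$$Q([y,\Delta y])\ \ge\ \frac12\sum_{k<y}\frac ky\,Q(k).$$

### 5.2 Technical Assumptions

**Assumption 1** (Gradient flow). The attention matrix follows $dA/dt=\sum_kQ(k)\nabla_A\mathcal R_k$, where $Q$ is the current training distribution. We report time as $\tau=t/(2n(2n-1))$.

**Assumption 2** (Base model). Initially $A$ is invariant under relabeling the vertices, and
$$|\alpha_0-\log n|\le B,\qquad 0<\gamma_0\le B,\qquad \beta_0\le\gamma_0-1 .$$

At the first step, such a model moves forward with probability at least $c$, switches chains with probability at least $c$, and moves backward with probability $O(1/n)$. It therefore meets the pretraining assumption of [1]. Invariance under relabeling is the precise symmetry condition of [1]. Loops form their own orbit under relabeling, so $W_0=e^{\rho_0}$ is a separate parameter, which each theorem specifies.

### 5.3 With Simple Examples Restarting is Learned

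We first consider the distributions of [1, Theorem 2]. The weight $W_0$ is constant, so the base model restarts with probability only $O(1/n)$ per step.

**Theorem 1.** *Fix $s\ge1$, $a\in(0,1)$ and $q\in(0,1]$. Let $Q$ put mass $q$ on depths at most $s$ and the remaining mass on depths at least $an$. Fix any sufficiently large constant $W_0$. Then for every $\tau\le e^{cn}$:*

1. *$\mathcal R_k\le\frac12+\frac1n$ for all $k\ge an$, and $z\ge c/\log n$.*

*If also $\tau\ge Cn\log n$, then:*

2. *The restart probability is at least $c$ at every non-terminal vertex other than $v_*$ and its neighbors.*
3. *$c\tau e^{-Ck}\le\Omega_k\le C\tau e^{-ck}$ for all $k$. Hence the error on simple examples is $\Theta(1/\tau)$, and the largest depth with reward at least $3/4$ is $\Theta(\log\tau)$.*
4. *At every depth $k\ge an$, a rollout has at least $c\tau$ tokens with probability at least $1/2$.*

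*Proof sketch (full proof in Appendix D).* When $kz$ is small and $Wz$ and $nz$ are large, $\partial_\alpha\log\Omega_k\approx0$ and $\partial_\rho\log\Omega_k\approx1$. This yields a barrier that keeps $z$ from becoming small. Behind the barrier, hard examples contribute negligible gradients, and simple examples make $W$ grow linearly in time. ∎

For comparison, we record a version of [1, Theorem 2] whose accuracy is high enough to control entire rollouts.

**Proposition 2.** *Take $Q$ and $\alpha_0,\beta_0,\gamma_0$ as in Theorem 1, and delete the loop from the prompt. At some time $\tau\le Cn^2$, the rollout on every input is a chain traversal with probability at least $1-1/n$.*

The proof is in Appendix G.

### 5.4 Without Intermediate Examples Learning is Intractable

In the remaining results, $n/B\le W_0\le n$, so the base model restarts with constant probability.

**Theorem 2.** *Suppose a curriculum has a gap $(s,K)$ of ratio $\Delta\ge C\log n\log\log n$. Then $\mathcal R_k\le\frac12+\frac1n$ for all $k\ge K$ and all*
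$$\tau\le\exp(c\Delta/\log\log n).$$
*If the depths at most $s$ always have total mass at least $1/n$, this holds for all $\tau\le e^{c\Delta}$.*

*Proof sketch (full proof in Appendix E).* A curriculum may lower $W$, but by at most a logarithmic factor before it reaches the barrier. The barrier then keeps $1/z=O(s\log\log n)$, which suppresses the gradient from every depth beyond the gap. ∎

### 5.5 With Intermediate Examples All Depths are Learned

**Theorem 3.** *Let $Q$ be $\Delta$-balanced, with $2\le\Delta\le cn$. At some time $\tau\le n^Ce^{C\Delta}$, we have $\mathcal R_k\ge1-1/n$ for all $k\in[n-1]$.*

*Proof sketch (full proof in Appendix F).* Once $W\ge n^Ce^{C\Delta}$, depths somewhat larger than $1/z$ dominate the gradient and decrease $z$. This bounds the total movement of the parameters. A lower bound on their speed then bounds the time. ∎

Let $T$ be the first time $\tau$ at which $\mathcal R_{n-1}\ge3/4$. Let $T_m$ be its infimum over all curricula that use at most $m$ distinct depths in total.

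**Corollary 1.**

1. *For every fixed $m\ge1$,*
$$\frac{c\,n^{1/(m+1)}}{\log\log n}\ \le\ \log T_m\ \le\ C\,n^{1/(m+1)}.$$
2. *If $T_m\le n^{O(1)}$, then $m\ge(1-o(1))\log n/\log\log n$. Conversely, a fixed distribution on at most $\log n/\log\log n$ depths achieves $T\le n^C$.*
3. *For $Q$ uniform on $[s]$, we have $\log T\asymp n/s$ whenever $C\le s\le n/(C\log n\log\log n)$. If $s\ge n/\log n$, then $T\le n^C$.*

The proof is in Appendix F. Part 3 agrees qualitatively with the experiments of [1], where uniform mixtures extrapolate to moderately harder problems and very simple data does not.

## 6 Limitations

Our results do not contradict the theorems of [1], whose prompts have no loop. We inherit that paper's linear attention, fixed values, output mask, exact gradients and unlimited rollout length. As in its theory, we evaluate sampled rollouts rather than greedy decoding.

The initial restart weight matters. Theorem 1 needs a sufficiently large constant, and the bounds for all curricula assume $W_0\asymp n$. We do not determine whether the $\log\log n$ factors are necessary. We report no experiments, and do not claim that restarts cause the failures observed in language models.

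## 7 Conclusion

Whether simple examples suffice depends on which other strategies the model can express. A model that can start over may use them to learn a strategy suited only to their length. For base models that restart, reaching depth $n$ in polynomial time takes about $\log n/\log\log n$ difficulty levels, and no schedule can manage with asymptotically fewer.

## A Related Work

### A.1 Training Dynamics of Outcome-Based RL

The model, the reduction by symmetry and the view of rollouts as an absorbing Markov chain come from [1]. Its exponential lower bound assumes that simple examples are absent, and shows that the parameters barely move. In Theorem 1, simple examples are plentiful and are learned.

Barzilai et al. [3] show that outcome rewards can lead a poor base model to a suboptimal composition. Wei and Kim [4] prove that RL with a length penalty learns useful backtracking. Zhai et al. [5] relate redundant reasoning to rewards that ignore length. Our subject is the cost of a learned recovery strategy for generalization to longer problems.

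### A.2 Effect of the Difficulty Distribution

Huang et al. [2] identified the ratio between consecutive difficulty levels as the quantity that separates steady progress from plateaus. They study group composition with rollouts of prescribed length and no restarts. We use the same ratio, and obtain exponential bounds that hold for all schedules and determine the number of levels.

### A.3 Restarts and Competing Features

Random restarts are a standard way to accelerate search [6]. Simulations in [7] show that RL agents adapt their restart times to the distance of the target. One learned feature removing the gradient for another is known as gradient starvation [8].

## B Proof of Proposition 1

### B.1 An exact formula

Fix $\theta\in\mathcal U$ and a depth $k$. Label the vertices $(d,\pm)$ by depth and chain, with $v_*=(k,+)$. Write $b_d^\pm$ for the weights in (1), put $b_n^\pm=0$, and let $Z=\sum_y b(y)$. On each chain define, for $d=n-1,\dots,1$,
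$$r_d=\frac{Z+(\psi-1)\,b_{d+1}\,\frac{r_{d+1}}{1+r_{d+1}}}{(\varphi-1)\,b_{d-1}},\qquad r_n=0. \tag{2}$$
These numbers are positive because $\varphi>1$ and $Z>b_{d+1}$. Set
$$h_d^\pm=\prod_{j=1}^d(1+r_j^\pm)^{-1},\qquad M^\pm=\sum_{d=0}^{n-1}b_d^\pm h_d^\pm,\qquad h=h_k^+ .$$

**Lemma 1.**
$$\Omega_k=\frac h{1-h}\Big(1+\frac{M^+-M^-}{2hM^-}\Big).$$

*Proof.* Let $u$ be the probability of ending at the wrong terminal, as a function of the current vertex. Let $\bar u=Z^{-1}\sum_y b(y)u(y)$. By (1), $u$ is the unique function with $u_0^+=0$ and $u_0^-=1$ that satisfies, on each chain and for $d\ge1$,
$$Z(\bar u-u_d)+(\varphi-1)b_{d-1}(u_{d-1}-u_d)+(\psi-1)b_{d+1}(u_{d+1}-u_d)=0 .$$
Equation (2) says that
$$(\varphi-1)b_{d-1}(h_{d-1}-h_d)+(\psi-1)b_{d+1}(h_{d+1}-h_d)=Zh_d.$$
Put $p=M^-/(M^++M^-)$. The function $u_d^+=p(1-h_d^+)$, $u_d^-=p+(1-p)h_d^-$ has $\bar u=p$, and hence solves the system. So $1-\mathcal R_k=p(1-h)$, which rearranges to the claim. ∎

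### B.2 A uniform approximation

Let $w=b(v_*)$, which equals $W$ for $k\le n-2$ and $\mu W$ for $k=n-1$. Put
$$N=2n+W,\qquad x=\frac{2n+w}{\varphi}\asymp z,\qquad \hat x=\frac{2n+\psi w}{\varphi}.$$
Define
$$1+P=\begin{cases}1+x/\mu,&k=1,\\ 1+x+x(1+\hat x)/\mu,&k=2,\\ (1+x/\mu)(1+x)^{k-3}(1+2x+x\hat x),&k\ge3,\end{cases}$$
$$M=\mu+\frac1{1+x/\mu}\sum_{j=0}^{n-2}(1+x)^{-j}\ \asymp\ 1/\bar z .$$

**Lemma 2.** *On $\mathcal U$,*
$$\log\Omega_k=\log\Big(1+\frac w{2M}\Big)-\log P+E,\qquad |E|+\|\nabla E\|\le C\varepsilon_k,$$
*where $\varepsilon_k=1/W+1/n+kz/N$. If instead $W=1$ is frozen and the other conditions of $\mathcal U$ hold, then $\log\Omega_k=-\log P+E$ with $|E|+\|\nabla E\|\le C(1+kz)/n$.*

*Proof.* We show that $E$ is holomorphic and obeys the stated bound on a complex polydisc of small constant radius around $\theta$. Cauchy's estimate then bounds $\nabla E$. Inside error terms, $z,\bar z,N,W$ denote values at the center. On the polydisc, $\varphi,\psi,\mu,w,x,\hat x$ have small arguments, and their moduli are comparable to their central values.

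*Step 1: the recursion.* We have $Z=2n+w+O(1)$ and $\varphi-1=\varphi(1+O(1/N))$. Downward induction in (2) gives
$$r_d^\pm=\frac{x}{b_{d-1}^\pm}\,(1+O(1/N)),$$
with one exception when $k\ge2$:
$$r_{k-1}^+=\frac{x(1+\hat x)}{(1+x)\,b^+_{k-2}}\,(1+O(1/N)).$$
Indeed, these expressions have small arguments, so $|r_{d+1}/(1+r_{d+1})|\le1$. The numerator of (2) is therefore $2n+w+O(1)$, unless the vertex at depth $d+1$ is $v_*$. In that case it is
$$2n+w+(\psi-1)\frac{wx}{1+x}+O(1)=\frac{\varphi x(1+\hat x)}{1+x}+O(1).$$
In particular, every $r_d^\pm$ is $O(z)$ and has positive real part. Also $\log|1+r_d^\pm|\ge cz$, except possibly for $r_{k+1}^+$.

*Step 2: the first factor.* Step 1 gives $\log(1/h)=\log(1+P)+O(kz/N)$, with logarithms taken factor by factor. Both logarithms have real part at least $ckz$. On the right half-plane, the function $\zeta\mapsto\zeta+\log(1-e^{-\zeta})$ is a branch of $\log(e^\zeta-1)$, and its derivative has modulus at most $1+1/\operatorname{Re}\zeta$. Hence
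$$\log\frac h{1-h}=-\log P+O\Big(\frac{1+kz}N\Big).$$
When $W=1$ we have $M^+=M^-$, so this proves the second assertion.

*Step 3: the sum $M^-$.* Compare $M^-$ and $M$ term by term, treating the weight $b_{n-1}^-=\mu$ separately. This gives
$$|M^--M|\le C\sum_{d<n}e^{-cdz}\frac{dz}N+Ce^{-cnz}\le\frac C{n\bar z}.$$
We have $|M|\le C/\bar z$ on the polydisc and $M\ge c/\bar z$ at its center. By Cauchy's estimate, we may shrink the radius so that $M$ stays within relative distance $1/10$ of its central value. Then $M^-=M(1+O(1/n))$.

*Step 4: the difference $M^+-M^-$.* Write
$$M^+-M^-=(w-b_k^-)h+\sum_d b_d^-(h_d^+-h_d^-).$$
For $d\le k-2$, the two recursions (2) have the same coefficients, and they contract differences by a factor $C/n$. Thus for $d\le k-1$,
$$|r_d^+-r_d^-|\le Cz(C/n)^{k-1-d},\qquad |h_d^-/h_d^+-1|\le Cz(C/n)^{k-1-d}.$$
Since $|h_d^+|\le C^{k-d}|h|$, these depths contribute $O(|h|)$ in total.

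For $d\ge k+2$ we have $r_d^+=r_d^-$. Consequently, for all $d\ge k$, we have $h_d^-/h_d^+=1+O(z)$ and $|h_d^+|\le C|h|e^{-c(d-k)z}$. These depths also contribute $O(|h|)$. Therefore $M^+-M^-=h(w+O(1))$.

Since $w/M$ has positive real part, Steps 3 and 4 show that the second factor in Lemma 1 is $(1+w/(2M))(1+O(1/W+1/n))$. Taking logarithms completes the proof. ∎

*Proof of Proposition 1.* Since $\log(1+P)\asymp kz$, we have $ckz\,e^{ckz}\le P\le Ckz\,e^{Ckz}$. Also $w/M\asymp W\bar z$. Apply Lemma 2 and absorb $e^{O(kz/N)}$ into the exponentials. ∎

## C Supporting Lemmas

### C.1 Reduced dynamics

The objective is smooth and invariant under relabeling, so gradient flow preserves the invariance of $A$. Each of $\alpha,\beta,\rho$ is shared by $2n(2n-1)$ entries of $A$, and $\gamma$ by $2n-2$ times as many. Define
$$\xi^k=\nabla_\theta\log\Omega_k,\qquad g_k=\frac{\Omega_k}{2(1+\Omega_k)^2}\asymp\min\{\Omega_k,1/\Omega_k\}.$$
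Then $\nabla_\theta\mathcal R_k=g_k\xi^k$. With dots denoting $d/d\tau$,
$$(\dot\alpha,\dot\beta,\dot\gamma,\dot\rho)=\sum_kQ(k)\,g_k\Big(\xi_\alpha^k,\ \xi_\beta^k,\ \frac{\xi_\gamma^k}{2n-2},\ \xi_\rho^k\Big).$$
We also use
$$\omega=\frac WN,\qquad L_k=1+kz,\qquad S=\sum_kQ(k)g_kL_k,\qquad \chi_k=-\xi_\alpha^k+\omega\xi_\rho^k+\frac{\xi_\gamma^k}{2n-2}.$$
The quantity $S$ measures the speed of training, and $\frac d{d\tau}\log z=\sum_kQ(k)g_k\chi_k$.

### C.2 Derivative estimates

**Lemma 3.** *On $\mathcal U$, for every $k$:*

*(a) $\|\xi^k\|\le CL_k$, $\ \xi^k_\alpha\ge cL_k-C$, $\ \xi^k_\alpha+\xi^k_\rho\ge c$, and $\xi^k_\beta\le CL_k(1/W+1/n)$.*

*(b) $\max\{0,1-C/(Wz)\}-C(\omega L_k+1/W)\le\xi^k_\rho\le C-c\omega kz$.*

*(c) $\chi_k\le C-cL_k$. Moreover, $\chi_k<0$ if $z\ge10$.*

*(d) $|\xi^k_\alpha|+|\xi^k_\rho-1|+|\xi^k_\gamma|/n\le C\big(kz+\frac1{Wz}+\frac1{nz}\big)$.*

*Proof.* Put $\omega_k=w/(2n+w)$, so that $\omega_k\asymp\omega$ and $1-\omega_k\asymp n/N$. Define
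$$\Lambda=-\partial_\alpha\log P,\qquad I=\partial_\rho\log P,\qquad \Gamma=-x\,\partial_x\log M,\qquad \nu=\frac w{w+2M}.$$
Lemma 2 gives
$$\xi^k_\alpha=\Lambda-\nu\Gamma+O(\varepsilon_k),\qquad \xi^k_\rho=\nu(1+\omega_k\Gamma)-I+O(\varepsilon_k). \tag{3}$$

*The polynomial $P$.* Sample a monomial of $1+P$ with probability proportional to its value, and let $X$ be its total degree in $(x,\hat x)$. Then $\Lambda=\mathbb E[X\mid X\ge1]$. The variable $X$ is a sum of independent contributions, one per factor, each with mean of order $z$. At most one of them is not Bernoulli, and it equals $2$ with probability $O(z^2)$. Hence $\mathbb EX\asymp kz$ and $\mathbb E[X(X-1)]\le(\mathbb EX)^2+Cz^2$. Cauchy–Schwarz gives $\Lambda\le\mathbb E[X^2]/\mathbb EX$. Therefore
$$\max\{1,ckz\}\le\Lambda\le1+Ckz. \tag{4}$$

Each monomial of $P$ contains $x$ at least once and $\hat x$ at most once. Since $\psi\le1$, we have $0\le\partial_\rho\log\hat x\le\partial_\rho\log x=\omega_k$. It follows that
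$$\omega_k\max\{1,\Lambda/2\}\le I\le\omega_k\Lambda. \tag{5}$$
The same representation gives $0\le\partial_\beta\log P\le1$ and $|\partial_\gamma\log P|\le C\Lambda$.

*The sum $M$.* Differentiating the geometric sum gives
$$\Gamma=\Big(1-\frac\mu M\Big)\Big[\frac x{\mu+x}+\frac1{1+x}\Big(1-\frac{(n-1)x}{(1+x)^{n-1}-1}\Big)\Big].$$
The last fraction lies between $0$ and $\min\{1,2/((n-2)x)\}$. Also $M-\mu\le\mu(1+x)/x^2$. Hence
$$0\le\Gamma\le2-c,\qquad |\Gamma-1|\le C\Big(z+\frac1{nz}\Big),\qquad \Gamma\le\frac{2(1+x)}{x^2}. \tag{6}$$
We also have $|\partial_\gamma\log M|\le C$, $\ \nu\ge c\omega_k$, and $0\le1-\nu\le C/(Wz)$.

Substitution into (3) proves (b), (d), the first claim of (c), and all of (a) except its third inequality. For that inequality, note that
$$\nu(1-\omega_k)\Gamma\le\tfrac\Gamma2(\nu+1-\omega_k)\le(1-c)\big(\nu+(1-\omega_k)\Lambda\big).$$
By (3)–(5), the main term of $\xi^k_\alpha+\xi^k_\rho$ is at least
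$$\nu+(1-\omega_k)\Lambda-\nu(1-\omega_k)\Gamma\ \ge\ c\,(1+nkz/N).$$
This dominates the error $O(\varepsilon_k)$ when $W_*$ and $n$ are large.

Finally, let $z\ge10$. By the first claim of (c), we may assume $L_k\le C$. Then $k\le n-2$, so $x=z$ and $\omega_k=\omega$. By (6), $\Gamma\le0.22$, and
$$\chi_k\le-1+\omega-\omega^2+2\Gamma+O(1/W+1/n)<0. \qquad\blacksquare$$

### C.3 The estimates persist during training

**Lemma 4.** *There is a constant $\kappa_0>0$ with the following property. Suppose $W_0\le n$, and suppose that throughout $[0,\tau_1]$,*
$$W\ge W_*,\qquad z\ge W^{-3},\qquad \rho\le\kappa_0n .$$
*Then throughout this interval,*
$$\theta\in\mathcal U,\qquad \int_0^\tau S\le C\rho(\tau),\qquad W(\tau)\le Cn(1+\tau).$$

*Proof.* Initially $2e^{-B}\le z_0\le3e^{2B}$. Work up to the first time at which $|\gamma-\gamma_0|=1/2$, $\beta=\beta_0+1/2$ or $z=z_{\max}$. Until then, $\theta\in\mathcal U$. Lemma 3(c) gives $z\le\max\{z_0,10\}<z_{\max}$.

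Let $\Phi=\alpha+J(\alpha+\rho)$ for a large constant $J$. Lemma 3(a) gives $\dot\Phi\ge cS$. We have $\alpha=\gamma+\log N-\log z\le\log n+4\rho+C$, and so $\Phi-\Phi_0\le C\rho$. This proves the bound on $\int S$. It also gives $1/W\le W_*^{-1/2}e^{-c(\Phi-\Phi_0)}$, whence $\int S/W\le CW_*^{-1/2}$. By Lemma 3(a),
$$|\gamma-\gamma_0|\le C\kappa_0,\qquad \beta-\beta_0\le C(\kappa_0+W_*^{-1/2}).$$
Both bounds are below $1/2$ for small $\kappa_0$ and large $W_*$. So none of the three exits occurs.

When $W\ge n$, Lemma 3(b) shows that $\xi_\rho^k$ is at most $C$, and is positive only if $kz\le C$. For such $k$, Proposition 1 gives $g_k\le Cn/W$. Thus $\dot W\le Cn$ whenever $W\ge n$. ∎

### C.4 The barrier

**Lemma 5.** *For every sufficiently small constant $\delta$, there are constants $\kappa,C_1>0$ with the following property. Let a curriculum have a gap $(s,K)$ of ratio $\Delta$. Let $W_-$ satisfy $\max\{W_*,s/\delta^2\}\le W_-\le W_0\le n$, and put*
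$$f=1+(1-\omega)\log\frac W{W_-},\qquad F=2+\log\frac{2n}{W_-}.$$
*Assume $\Delta\ge C_1F\log n$, and assume one of the following:*

*(A) $\tau_1\le e^{\kappa\Delta/F}$.*

*(B) $\tau_1\le e^{\kappa\Delta}$, and $Q([1,s])\ge1/n$ at all times.*

*If $W\ge W_-$ throughout $[0,\tau_1]$, then on this interval $\theta\in\mathcal U$, $\rho\le\kappa_0n$, and*
$$z\ge\frac{\delta}{esf},\qquad \frac1{Wz}+\frac1{nz}\le C\delta\le1,\qquad L_k\Omega_k\le\frac1{n^2W}\quad\text{for all }k\ge K.$$
*The constant in $C\delta$ does not depend on $\delta$.*

*Proof.* For $W\ge W_-$ we have $1\le f\le F$ and $df/d\rho=1-\omega f$. Define
$$Y=\log\frac{\delta}{szf}.$$
Then $Y(0)\le0$, and the identity for $df/d\rho$ gives
$$\dot Y=\dot\alpha-\dot\gamma-\dot\rho/f. \tag{7}$$

Work up to the first time at which $Y=1$ or $\rho=\kappa_0n$. We have $f^2W_-/W\le2$ and $F^2W_-/n\le C$. Since $1/z\le esf/\delta\le e\delta W_-f$, it follows that
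$$f\Big(\frac1{Wz}+\frac1{nz}\Big)\le C\delta\le1. \tag{8}$$
So Lemma 4 applies. Taking $\kappa C_1\ge2$, it gives $W\le e^{2\kappa\Delta/F}$ in case (A) and $W\le e^{2\kappa\Delta}$ in case (B). For $\kappa<\kappa_0/2$, this excludes the exit $\rho=\kappa_0n$.

*Depths $k\le s$.* Suppose $0\le Y\le1$, so that $kz\le\delta/f$. By (8) and Lemma 3(d),
$$\xi^k_\alpha-\frac{\xi^k_\gamma}{2n-2}-\frac{\xi^k_\rho}f\ \le\ \frac{C\delta-1}f\ \le\ -\frac1{2f}.$$
Proposition 1 gives $\Omega_k\asymp W/k$. Since $W\ge k$, we get $g_k\ge c/W$. From here on $\delta$ is fixed, and constants may depend on it.

*Depths $k\ge K$.* Since $Y\le1$, we have $kz\ge\delta\Delta/(ef)$. Proposition 1 gives
$$L_k\Omega_k\le\frac D{Wf},\qquad\text{where } D=CW^2f\,e^{-c\Delta/f}.$$
Combining the two ranges in (7),
$$\dot Y\le\frac{CD-c\,Q([1,s])}{Wf}\qquad\text{whenever }0\le Y\le1. \tag{9}$$

Choose $\kappa$ small and then $C_1$ large. In case (A),
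$$D\le CFe^{(4\kappa-c)\Delta/F}\le n^{-2}e^{-\kappa\Delta/F}.$$
Integrating (9) gives $Y\le Cn^{-2}$.

In case (B), if $W\le n^2$, then $D\le CFn^{4-cC_1}\le n^{-2}$. If $W\ge n^2$, then $f\le2$, so $D\le Ce^{(4\kappa-c/2)\Delta}\le n^{-2}$. The right side of (9) is therefore negative, and $Y\le0$.

In both cases $Y$ never reaches $1$ and $D\le n^{-2}$. This proves all the claims. ∎

### C.5 The restart weight cannot collapse

**Lemma 6.** *Let $n/B\le W_0\le n$. Suppose $z\ge n^{-5/2}$ and $\rho\le\kappa_0n$ throughout $[0,\tau_1]$. Then on this interval $W\ge c_1n/\log n$ for a constant $c_1>0$, and Lemma 4 applies.*

*Proof.* Work up to the first time at which $W=n^{5/6}$. Until then Lemma 4 applies, and $1/W\le C\omega$. Lemma 3(b) gives $\dot\rho\ge-C\omega S$, and hence $\frac d{d\tau}(n/W)\le CS$. If $W(\tau)\le W_0$, integration yields
$$n/W(\tau)\le B+C\rho(\tau)\le C\log n .$$
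This is the claimed bound, and it excludes the exit $W=n^{5/6}$. ∎

## D Proof of Theorem 1

Apply Lemma 5(B) with $K=\lceil an\rceil$ and $W_-=W_0/2$. It suffices that $W_0\ge2\max\{W_*,s/\delta^2\}$. Here $\Delta\asymp n$ and $F\le C\log n$.

As long as $W\ge W_-$ and $\tau\le e^{\kappa\Delta}$, the lemma gives $Wz\ge1$ and $nz\ge1$. By Proposition 1, $g_k\asymp1/W$ for $k\le s$. For $k\ge K$, we have $g_kL_k\le1/(n^2W)$. Therefore $S\asymp1/W$.

If $W_-\le W\le W_0$, then $\omega=O(1/n)$. Lemma 3(b) gives $\xi_\rho^k\ge1/2$ for $k\le s$, because $\delta$ is small and $W_*$ is large. These depths dominate, so $\dot\rho>0$. Thus $W$ never reaches $W_-$, and Lemma 5 holds on the whole interval. Since $\mathcal R_k-\frac12\le\Omega_k$, part 1 follows.

Next, $\dot W\le CWS\le C$, so $W\le W_0+C\tau$. For a lower bound, let $U=e^{(\alpha+\rho)/2}$. Then $U^2=e^\gamma WN/z\ge cW^2$. Lemma 3(a) gives $\dot\alpha+\dot\rho\ge c/W$, so $\dot U\ge c$ and $U\ge c\tau$. On the other hand, $1/z\le Cf$ gives
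$$U^2\le CW\big(W+2n+2n\log(W/W_-)\big).$$
If $W<n\log n$, this forces $U\le Cn\log n$. So for $\tau\ge Cn\log n$, with a larger constant, we have $W\ge n\log n$. Then $f\le C$ and $U\le CW$. We conclude that
$$W\asymp\tau,\qquad z\asymp1,\qquad \varphi\asymp\tau .$$
Part 2 now follows from (1), and part 3 from Proposition 1.

For part 4, every rollout ends with a maximal, possibly empty, run of forward steps. This run begins either at $v_*$ or at a vertex entered by a non-forward step. At any given step, the probability of entering a given $y\ne v_*$ by a non-forward step is at most $C/\varphi$. By part 2, a run of $d$ forward steps has probability at most $Ce^{-cd}$. A union bound over the time and vertex at which the final run begins gives
$$\Pr[\text{length}\le\ell]\le C(\ell+1)\big(1/\varphi+e^{-ck}\big).$$
For $k\ge an$ and $\tau\le e^{c'n}$ with $c'$ small, this is at most $C(\ell+1)/\tau$. Take $\ell$ to be a small multiple of $\tau$. ∎

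## E Proof of Theorem 2

Take $W_-=c_1n/(2\log n)$, so that $F\le C\log\log n$. The assumption on $\Delta$ gives $\Delta\ge C_1F\log n$ and $s\le n/\Delta\le\delta^2W_-$.

Consider the time range of Lemma 5(A), or of Lemma 5(B) for the second assertion. Until $W$ first equals $W_-$, that lemma gives $z\ge1/n$ and $\rho\le\kappa_0n$. Lemma 6 then gives $W\ge2W_-$, so this time never arrives. Hence, throughout the range, $\mathcal R_k-\frac12\le\Omega_k\le1/n$ for all $k\ge K$. ∎

## F Proofs of Theorem 3 and Corollary 1

### F.1 Proof of Theorem 3

Consider an interval $[0,\tau_1]$ throughout which $\min_k\Omega_k<n$. It suffices to show that $\tau_1\le n^Ce^{C\Delta}$.

If $z\le n^{-5/2}$, Proposition 1 would give $\Omega_k\ge cn^{3/2}$ for all $k$. By continuity, as long as $\rho\le\kappa_0n$, we therefore have $z>n^{-5/2}$, and Lemmas 4 and 6 apply. Proposition 1 also gives $\Omega_k\ge c(W/n)e^{-Ckz}$, and hence
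$$nz\ge c(\rho-3\log n). \tag{10}$$

By Lemma 3(c), there is a constant $\lambda_1$ such that $\chi_k\le-cL_k$ whenever $kz\ge\lambda_1$. We will choose a constant $\lambda_2\ge\max\{\lambda_1,z_{\max}\}$, and then a larger constant $C_2$. Put $\rho_1=C_2(\Delta+\log n)$.

We claim that $\frac d{d\tau}\log z\le-cS$ whenever $\rho\ge\rho_1$. Let $y=\lambda_2/z$. By (10), $1\le y\le(n-1)/\Delta$. Let $S_{\rm low}$ be the part of $S$ coming from depths with $kz<\lambda_1$. Proposition 1 and balance give
$$S_{\rm low}\le C\sum_{k<y}\frac{Q(k)\,kz}{1+W\bar z}\le C\lambda_2\,\frac{Q([y,\Delta y])}{1+W\bar z}.$$
For $k\in[y,\Delta y]$, we have $\Omega_k\ge c(W/n)e^{-C\lambda_2\Delta}\ge1$. So $g_k\ge c/\Omega_k\ge ckz/(1+W\bar z)$, and
$$S\ge c\lambda_2^2\,\frac{Q([y,\Delta y])}{1+W\bar z}.$$
The constants $c,C$ here do not depend on $\lambda_2$. Thus $S_{\rm low}\le CS/\lambda_2$. For large $\lambda_2$,
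$$\frac d{d\tau}\log z\le-c(S-S_{\rm low})+CS_{\rm low}\le-cS,$$
as claimed.

Since $\dot\rho\le CS$, the quantity $\rho+C\log z$ is nonincreasing while $\rho\ge\rho_1$. We have $\rho_0<\rho_1$ and $n^{-5/2}<z\le z_{\max}$, so
$$\rho\le\rho_2:=\rho_1+C\log n .$$
For $\Delta\le cn$ with $c$ small, $\rho_2<\kappa_0n$. The argument therefore covers all of $[0,\tau_1]$.

For $k\le\Delta$, Proposition 1 gives $ce^{-C\Delta}\le\Omega_k\le Cn^{5/2}e^{\rho_2}$. Since $Q([1,\Delta])\ge1/n$, we obtain $S\ge n^{-C}e^{-C\Delta}$. Lemma 4 gives $\int_0^{\tau_1}S\le C\rho_2$, which bounds $\tau_1$ as required. ∎

### F.2 Proof of Corollary 1

*Lower bounds in parts 1 and 2.* Adjoin $1$ and $n-1$ to the at most $m$ depths used. Two consecutive members of this set form a gap of ratio $\Delta\ge(n-1)^{1/(m+1)}$. Theorem 2 gives the lower bound in part 1. If $T\le n^{O(1)}$, the same theorem forces $\Delta=O(\log n\log\log n)$. Hence $m+1\ge(1-o(1))\log n/\log\log n$.

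*Upper bounds in parts 1 and 2.* For an integer $2\le\Delta\le n-1$, let $Q$ be uniform on those powers $\Delta,\Delta^2,\dots$ that are at most $n-1$. Each interval $[y,\Delta y]$ in Definition 2 contains one of them, and those below $y$ sum to at most $2y$. So $Q$ is $\Delta$-balanced. It uses $\lfloor\log(n-1)/\log\Delta\rfloor$ depths. Apply Theorem 3 with $\Delta=\lceil n^{1/(m+1)}\rceil$ for part 1, and with $\Delta=\lceil\log n\rceil$ for part 2.

*Part 3.* The uniform distribution on $[s]$ is $\Delta$-balanced for $\Delta=2(n-1)/s$. Indeed, for $1\le y\le s/2$, the interval $[y,2y]$ lies in $[1,s]$ and contains at least as many integers as $[1,y)$. If $s<n-1$, the distribution also has the gap $(s,n-1)$, with all its mass on $[1,s]$. Apply Theorem 3 and the second assertion of Theorem 2. ∎

## G Proof of Proposition 2

Here $W=1$ is frozen. While $|\gamma-\gamma_0|\le1/2$, $\beta\le\beta_0+1/2$ and $z\le z_{\max}$, the second assertion of Lemma 2 applies. The estimates on $P$ in the proof of Lemma 3 give
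$$\xi_\alpha^k\ge cL_k,\qquad \xi_\beta^k\le CL_k/n,\qquad |\xi_\gamma^k|\le CL_k .$$
Hence $\frac d{d\tau}\log z=\dot\gamma-\dot\alpha\le-cS$.

Let $c'$ be a small constant. Until $z=c'/n^2$, we have $\int S\le C\log n$. Thus $\gamma$ moves, and $\beta$ increases, by at most $O(\log n/n)$, and the three conditions persist.

For $k\le s$ we have $\Omega_k\asymp1/z$, so $S\ge cz$. Therefore $\frac d{d\tau}(1/z)\ge c$, and $z$ reaches $c'/n^2$ by time $Cn^2$. At that time, (1) shows that every step is forward with probability at least $1-Cz\ge1-1/n^2$. A union bound over at most $n$ steps completes the proof. ∎
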